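# On the Almost Sure Rate of Convergence of the Trial Points in Noisy Random Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function from a known class of continuous functions on a compact set is minimized from noisy observations. We ask for which sequences $r_n\downarrow0$ a search can guarantee, with probability one, that the value at its $n$-th *trial point* is eventually within $r_n$ of the minimum. A series test is given. For every subset of a finite-dimensional space, the test is necessary under gaussian noise. It is also sufficient, up to an additive term $O(n^{-1/2}\log^2n)$, under any noise of bounded variance. For every class of $C^\infty$ functions on a cube, it determines the critical exponent in the range up to $1/2$. For the polynomials of degree at most $d\ge2$ on a cube, the rate $(n\log n)^{-1/(2d)}$ is attainable and $(n\log^2n)^{-1/(2d)}$ is not. For the analytic functions on a cube, every nonincreasing rate $n^{-o(1)}$ is attainable and no negative power of $n$ is.

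## I. Introduction

Suppose that a function $Q$ on a set $B\subset R^m$ is to be minimized and that only noisy values of $Q$ can be observed. A search produces two sequences: the estimates $W_n$ of the minimum, and the trial points $W_n^*$ at which the observations are made. When the search is run on a working system, the trial points determine the loss.

Devroye [1] found that the two sequences behave differently. Under suitable conditions, his procedure makes $Q(W_n)$ converge to the minimum with probability one (wp1), and $Q(W_n^*)$ in probability. But if every trial is a blind draw or a repetition of the current estimate, there is a noiseless problem in which no schedule makes $Q(W_n^*)$ converge to the minimum wp1 [1, Theorem 3]. He remarked that special problems might escape this conclusion. This suggests a quantitative question. *When the trials can converge wp1, how fast can they converge?*

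The rates in the random search literature concern the estimates; see [2] and, for recent almost sure rates, [3]. For the trial points, the following is known.

(i) If the class of possible functions allows arbitrary local modifications, no algorithm can be guaranteed to converge only to global minimizers [4].

(ii) If failure with probability $\delta>0$ is tolerated, elimination methods control every trial [5,6]. In particular, Liu, Li, Wang and Yang [6] obtain the rate $n^{-1/2}$, up to logarithms, in finite-dimensional linear models with subgaussian noise.

(iii) For finitely many points and functions, Slivkins, Xu and Zuo [7] determine when the greedy rule can be trapped forever at a wrong point.

In this paper we find the price of taking $\delta=0$ in (ii). The trials that are within $r_n$ of an apparent minimum must carry enough information to reveal that it is false. This leads to a series test, which decides the question for arbitrary subsets of finite-dimensional spaces, apart from a term of order $n^{-1/2}\log^2n$. For polynomials of degree $d$ the critical exponent drops from $1/2$ to $1/(2d)$, whatever the number of variables.

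The necessity of the test follows from a change of measure, as in [8,9]. The covering by closed sets that is needed for arbitrary classes comes from Dembo and Peres [10]. The main difficulty is sufficiency, because the series may diverge arbitrarily slowly. For nonrandom designs, slowly diverging information is enough for least squares estimation [11]. For adaptive designs it is not. Lai and Wei [12] need the smallest eigenvalue of the design matrix to dominate the logarithm of the largest, and they give a counterexample without this condition. It need not hold near the boundary of our test.

We overcome this with randomized rounding, which was used in [13,14] to make algorithms replicable. Here it has another effect: given the randomization, the adaptive design is wp1 one of countably many nonrandom designs.

## II. Problem Formulation

Let $B\subset R^m$ be compact, and let $C(B)$ be the space of continuous functions on $B$ with the maximum norm $\|\cdot\|$. The designer knows a class $\mathcal C\subset C(B)$ that contains $Q$. Put $q(f)=\min_Bf$.

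A *procedure* selects $W_n^*\in B$ as a Borel function of the earlier observations and of its own randomization. It then receives one observation $Y_n$. Given the randomization and the past, $Y_n$ has distribution function $F_w$ on $\{W_n^*=w\}$, where $F_w$ has mean $Q(w)$. As in [1], the environment $\{F_w\}$ is of type $\mathcal E_2$ if
$$\sup_w\int (y-Q(w))^2\,dF_w(y)\le L<\infty. \tag{1}$$
The constant $L$ need not be known. The environment is *standard* if every $F_w$ is gaussian with variance one. We write $P_f$ for the probability in the standard environment with $Q=f$.

A sequence of nonnegative numbers $r_n\to0$ is an *envelope* for $\mathcal C$ if there is one procedure such that
$$Q(W_n^*)\le q(Q)+r_n\quad\text{for all large } n,\text{ wp1}, \tag{2}$$
in every standard environment with $Q\in\mathcal C$. The envelope is *robust* if one procedure achieves (2) in every $\mathcal E_2$ environment with $Q\in\mathcal C$.

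For $f,g\in C(B)$ and $r\ge0$, define
$$S_f(r)=\{w: f(w)\le q(f)+r\},\qquad \Delta_{f,g}(r)=\max_{w\in S_f(r)}|f(w)-g(w)|. \tag{3}$$
We say that $\mathcal C$ *passes the test at* $\{r_n\}$ if there are compact sets $K_1\subset K_2\subset\cdots$ in $C(B)$, covering $\mathcal C$, such that
$$\sum_n\Delta_{f,g}(r_n)^2=\infty\quad\text{whenever } f\in\bigcup_jK_j,\ \ g\in\mathcal C,\ \ q(g)<q(f). \tag{4}$$
Most classes of interest are $\sigma$-compact, that is, countable unions of compact sets. For these, the test just asks that the series diverge for all $f,g\in\mathcal C$ with $q(g)<q(f)$.

## III. The Optimization Procedure

The procedure uses the sets $K_j$ of (4), numbers $\rho_l\downarrow0$ and $\eta_l>0$, and subspaces $V_l\subset C(B)$ of finite dimension $D_l$ that contain the constants. Choose $l_0\ge1$ so that $D_l\le2^l$ for $l\ge l_0$. *Stage* $l\ge l_0$ consists of the trials $2^l\le n<2^{l+1}$. The earlier trials are made at a fixed point.

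At the start of stage $l$, the memory holds a nonempty compact set $A_l\subset B$ of active points and a compact set $M_l\subset C(B)$ of models. Initially $(A_{l_0},M_{l_0})=(B,K_{l_0})$. A stage has five steps.

**(i) Sampling.** Choose nodes $x_1,\dots,x_p\in A_l$ and functions $u_1,\dots,u_p\in V_l$, with $p\le D_l$, such that
$$|u_i|\le1\ \text{ on }A_l,\qquad h=\sum_ih(x_i)u_i\ \text{ on }A_l\ \text{ for all }h\in V_l. \tag{5}$$
To obtain them, take $\phi_1,\dots,\phi_p\in V_l$ whose restrictions form a basis of $V_l|_{A_l}$, maximize $|\det(\phi_j(x_i))|$ over $A_l^p$, and apply Cramer's rule. Visit the nodes cyclically, and let $\bar Y_i$ be the average observed at $x_i$ during the stage. Each node is visited at least $2^{l-1}/D_l$ times. Hence, given the earlier stages,
$$E(\bar Y_i-Q(x_i))^2\le2LD_l2^{-l}. \tag{6}$$

**(ii) Rounding.** Let $U_l$ be a new independent random variable, uniform on $\{0,\dots,l^2-1\}$. Put
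$$\delta_l=l^22^{-l/2},\qquad R_l(y)=\delta_l\left\lfloor y/\delta_l+U_l/l^2\right\rfloor,\qquad \hat Q_l=\sum_iR_l(\bar Y_i)\,u_i. \tag{7}$$
Note that $|R_l(y)-y|\le\delta_l$.

**(iii) Elimination.** Let
$$A'=\{w\in A_l:\hat Q_l(w)\le\min_{A_l}\hat Q_l+\rho_l+2\eta_l\},$$
$$M'=\{f\in M_l:|f-\hat Q_l|\le\eta_l\text{ on }A_l\}. \tag{8}$$

**(iv) Audit.** In the finite-dimensional case, remove from $M'$ the models that fail an audit that is due at this stage, as described below.

**(v) Updating.** If $M'\ne\emptyset$, let $(A_{l+1},M_{l+1})=(A',M')$. Otherwise *restart*, with $(A_{l+1},M_{l+1})=(B,K_{l+1})$.

The restarts divide the stages into *runs*. Step (iv) is used only when all the $V_l$ equal one space $V$ of dimension $D$ and all the $K_j$ lie in $V$. Fix a Euclidean norm on $V$. If the present run began at stage $s$, consider the quadratic form
$$\Gamma_l(h)=\sum_{2^s\le n<2^{l+1}}h(W_n^*)^2,\qquad h\in V,$$
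with eigenvalues $\mu_1(l)\ge\dots\ge\mu_D(l)$. For the same range of $n$, let $T_l(f)$ be the Euclidean length of the orthogonal projection of the residual vector $(Y_n-f(W_n^*))_n$ on the space $\{(h(W_n^*))_n:h\in V\}$.

For $1\le i\le D$ and $k\ge1$, *audit* $(i,k)$ is due at the first stage $l$ of the run, if any, with $\mu_i(l)\ge2^k$. A function $f$ passes it if
$$T_l(f)\le sk. \tag{9}$$

**Remarks.** Step (i) and the definition of $A'$ are phased elimination with a barycentric spanner [6,15]. The unrounded observations affect the choice of trial points only through the decision to restart. By (7), $A_l$ has countably many possible values, and we fix the $x_i$ and $u_i$ for each of them in advance. The set $M'$ is cut out of a compact set by closed conditions, so the decision to restart is measurable.

## IV. Theorems of Convergence

In Theorems 1–4, $\{r_n\}$ is nonincreasing and tends to $0$. All the proofs are in the Appendix.

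**Theorem 1.** *Let $\mathcal C$ be contained in a $\sigma$-compact subset of $C(B)$. If $\{r_n\}$ is an envelope for $\mathcal C$, then $\mathcal C$ passes the test at $\{r_n\}$.*

The hypothesis holds for every subset of a finite-dimensional space. By the Arzelà–Ascoli theorem, it also holds for every class of Lipschitz functions. Our main result is the converse in finite dimension.

**Theorem 2.** *Let $\mathcal C$ be any subset of a $D$-dimensional space $V\subset C(B)$ that contains the constants. If $\mathcal C$ passes the test at $\{r_n\}$, then*
$$r_n+8D\,n^{-1/2}(\log_2n)^2 \tag{10}$$
*is a robust envelope for $\mathcal C$.*

*In particular, assume that*
$$r_n\sqrt n/\log^2n\to\infty \tag{11}$$
*and that $r_{Jn}\le r_n/2$ for some integer $J$ and all large $n$. Then $\{r_n\}$ is an envelope if and only if $\mathcal C$ passes the test at $\{r_n\}$, and in that case it is robust.*

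No convexity, smoothness or uniqueness of the minimizer is required. For smooth functions the restriction on the dimension can be removed, at the cost of a change of time scale.

**Theorem 3.** *Let $\mathcal C$ be any class of $C^\infty$ functions on $B=[0,1]^m$. If $\mathcal C$ passes the test at $\{r_n\}$, then*
$$r_{\lceil n^b\rceil}+n^{-b/2} \tag{12}$$
*is a robust envelope for every $b\in(0,1)$.*

*Consequently, the supremum of the $a\in(0,1/2)$ for which $\{n^{-a}\}$ is an envelope equals the supremum of those for which the test is passed at $\{n^{-a}\}$. If $\mathcal C$ is $\sigma$-compact, this number is*
$$\frac1{2\max(1,\theta)},\qquad\theta=\sup_{f,g\in\mathcal C,\ q(g)<q(f)}\ \liminf_{r\downarrow0}\frac{\log\Delta_{f,g}(r)}{\log r}. \tag{13}$$

Here $\sup\emptyset=0$, $\log0=-\infty$ and $1/\infty=0$. For the classical models the test takes a simple form.

**Theorem 4.**

*(i) Let $\mathcal C$ consist of the polynomials of total degree at most $d$ on $[0,1]^m$, or of the trigonometric polynomials of degree at most $d$ on the circle, where $d\ge1$. If $\sum r_n^{2d}<\infty$, then $\{r_n\}$ is not an envelope. If $\sum r_n^{2d}=\infty$ and (11) holds, it is a robust envelope.*

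*(ii) Let $\mathcal C$ consist of the functions that are real analytic in a neighborhood of $[0,1]^m$. If $\log r_n/\log n\to0$, then $\{r_n\}$ is a robust envelope. No sequence $\{n^{-a}\}$ with $a>0$ is an envelope.*

For $d\ge2$, part (i) separates $(n\log n)^{-1/(2d)}$ from $(n\log^2n)^{-1/(2d)}$. The last theorem shows that the additive term in (10) has the right power of $n$, and that Theorem 2 does not extend to all compact smooth classes.

**Theorem 5.** *Let $B=[0,1]$.*

*(i) There is a compact class of quadratic polynomials that passes the test at $r_n\equiv0$ and has no envelope of order $o(n^{-1/2})$.*

*(ii) There is a compact class of $C^\infty$ functions that passes the test at $\{n^{-1/4}\}$, although $\{n^{-1/4}\log^kn\}$ is not an envelope for any $k\ge0$.*

**Remark.** For general classes, the functions $f\notin\mathcal C$ cannot be left out of (4). The following example is in the spirit of [16]. Let $B=\{0,1\}$ and write $f=(f(0),f(1))$. For $x\in[0,1]$, let $\mathcal C$ contain $(x,2)$ if $x$ is irrational and $(x,-1)$ if $x$ is rational.

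Every pair in $\mathcal C$ with $q(g)<q(f)$ has $\Delta_{f,g}(0)>0$, so its series diverges. But the irrationals of $[0,1]$ are not a countable union of closed sets. Hence any cover $\{K_j\}$ includes some $f=(x,2)$ with $x\in[0,1]$ rational. For $g=(x,-1)$ we have $\Delta_{f,g}(r)=0$ when $r<1$. Thus $\mathcal C$ fails the test at every null sequence.

## V. Conclusion

The speed at which a search can abandon bad trial points wp1 depends on how well a false minimum can be recognized from its own neighborhood. In finite dimension it is enough to examine the functions two at a time, and the resulting test is exact for regular envelopes above $n^{-1/2}\log^2n$. For smooth classes on a cube, the same test gives the critical exponent up to $1/2$.

The results are asymptotic. We give no bound on the time after which (2) holds, and we do not claim that the procedure is cheap to compute. We have not determined the best logarithmic factor in (10), or which classes admit envelopes below $n^{-1/2}$.

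## VI. Appendix

Let $\mathcal F_n$ be the $\sigma$-algebra generated by the randomization and $Y_1,\dots,Y_n$.

**Lemma 1.** *Fix a procedure and $f,g\in C(B)$. Put $Z_n=\sum_{i\le n}(f-g)^2(W_i^*)$.*

*(a) If $E\in\mathcal F_n$ and $Z_n\le c$ on $E$, then $P_g(E)\ge e^{-c}P_f(E)^2$.*

*(b) If $q(g)<q(f)$ and $P_f(Z_\infty<\infty)>0$, then $P_g(g(W_n^*)\to q(g))<1$.*

*Proof.* Put $h_i=(f-g)(W_i^*)$ and $\xi_i=Y_i-g(W_i^*)$. The density of $P_f$ with respect to $P_g$ on $\mathcal F_n$ is $\Lambda=\exp(\sum_{i\le n}h_i\xi_i-Z_n/2)$. The variable $\Lambda^2e^{-Z_n}=\exp(2\sum_{i\le n}h_i\xi_i-2Z_n)$ has mean one under $P_g$. The Cauchy–Schwarz inequality gives
$$P_f(E)^2\le P_g(E)\,E_g(\Lambda^2I_E)\le e^cP_g(E).$$

For (b), choose $c$ with $P_f(Z_\infty\le c)>0$. Apply (a) to $\{Z_n\le c\}$ and let $n\to\infty$ to get $P_g(Z_\infty\le c)>0$. On this event $h_n\to0$, so $\liminf g(W_n^*)\ge q(f)>q(g)$. ∎

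**Lemma 2.** *Fix a procedure and a sequence $\{r_n\}$, and let $E_j(f)=\{W_n^*\in S_f(r_n)\text{ for all }n\ge j\}$. The sets*
$$G_j=\{f\in C(B):P_f(E_j(f))\ge0.9\}$$
*are closed and increase with $j$. If the procedure achieves (2) on $\mathcal C$ in the standard environments, they cover $\mathcal C$.*

*Proof.* Only closedness needs an argument. Let $f_i\in G_j$ and $f_i\to f$. For fixed $N$ and $\varepsilon>0$, the event
$$E=\{f(W_n^*)\le q(f)+r_n+\varepsilon\text{ for }j\le n\le N\}$$
contains $E_j(f_i)$ when $i$ is large. On $\mathcal F_N$, the Kullback–Leibler divergence between $P_{f_i}$ and $P_f$ is at most $N\|f_i-f\|^2/2$. Thus $P_{f_i}(E)\to P_f(E)$, and $P_f(E)\ge0.9$. Let $\varepsilon\downarrow0$ and $N\to\infty$. ∎

**Lemma 3.** *In the procedure of Section III,*
$$S_f(\rho_{l-1})\subset A_l\quad\text{for all }f\in M_l. \tag{14}$$
*Suppose further that, on a given sample path,*

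*(a) there are finitely many restarts;*

*(b) $|\hat Q_l-Q|\le\eta_l$ on $A_l$ for all large $l$;*

*(c) every $f$ that belongs to $M_l$ for all large $l$ has $q(f)\le q(Q)$.*

*Then $Q\le q(Q)+\rho_l+4\eta_l$ on $A_{l+1}$ for all large $l$.*

*Proof.* At the start of a run, (14) holds because $A_l=B$. Assume it at stage $l$, and let $f\in M'$ and $w\in S_f(\rho_l)$. Then $w\in A_l$, and
$$\hat Q_l(w)\le q(f)+\rho_l+\eta_l\le\min_{A_l}\hat Q_l+\rho_l+2\eta_l.$$
So $w\in A'$, which proves (14).

Under (a), the $M_l$ eventually form a decreasing sequence of nonempty compact sets. Take $f$ in their intersection. For large $l$, the set $A_l$ contains a minimizer of $f$ by (14). Hence (8) and (c) give $\min_{A_l}\hat Q_l\le q(Q)+\eta_l$. The conclusion follows from (b) and the definition of $A'$. ∎

**Lemma 4.** *Let $\Gamma_l$ be a nondecreasing sequence of nonnegative quadratic forms on a Euclidean space of dimension $D$, with eigenvalues $\mu_1(l)\ge\dots\ge\mu_D(l)$. If $\Gamma_l(h)\to\infty$, there are an index $i$ and a constant $c$ such that*
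$$\mu_i(l)\to\infty\qquad\text{and}\qquad\mu_i(l)\le c\,(1+\Gamma_l(h))\ \text{ for all }l.$$

*Proof.* The set $N=\{v:\sup_l\Gamma_l(v)<\infty\}$ is a subspace that does not contain $h$. Put $i=D-\dim N$. On the unit sphere of $N^\perp$ the forms increase to infinity, and by Dini's theorem they do so uniformly. Since $\dim N^\perp=i$, the Courant–Fischer formula gives $\mu_i(l)\to\infty$.

The span of $N$ and $h$ has dimension $D-i+1$. Expanding in a basis made of $h$ and a basis of $N$ shows that $\Gamma_l\le c(1+\Gamma_l(h))$ on its unit sphere. The Courant–Fischer formula now gives the upper bound. ∎

### Proof of Theorem 1

Let $\mathcal C$ be covered by increasing compact sets $C_j$. Take a procedure that achieves (2), and put $K_j=C_j\cap G_j$. By Lemma 2, these sets are compact, increase and cover $\mathcal C$.

Let $f\in K_j$ and $g\in\mathcal C$ with $q(g)<q(f)$. If the series in (4) converged, then $Z_\infty<\infty$ on $E_j(f)$, which has $P_f$-probability at least $0.9$. Lemma 1(b) would then contradict (2) for $Q=g$. ∎

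### Proof of Theorem 2

Replace $K_j$ by $K_j\cap V$. Use the procedure with the audit, and with
$$V_l=V,\qquad\eta_l=D\delta_l,\qquad\rho_l=r_{2^{l+2}}.$$
Fix an $\mathcal E_2$ environment with $Q\in\mathcal C$. We show that (a)–(c) of Lemma 3 hold wp1.

*Step 1: the rounded values are eventually free of noise.* Call stage $l$ *exact* if $R_l(\bar Y_i)=R_l(Q(x_i))$ at all its nodes.

For $y<y'$, the inequality $R_l(y)\ne R_l(y')$ requires that $(2^{l/2}y,\,2^{l/2}y']$ contain an integer congruent to $-U_l$ modulo $l^2$. This has probability at most $(2^{l/2}|y-y'|+1)/l^2$. Since $U_l$ is independent of the nodes and averages of stage $l$, (6) yields
$$P(\text{stage }l\text{ is not exact})\le D(\sqrt{2LD}+1)/l^2.$$
By the Borel–Cantelli lemma, wp1 all but finitely many stages are exact. In an exact stage, (5) and (7) give $|\hat Q_l-Q|\le D\delta_l$ on $A_l$. This proves (b).

*Step 2: countably many nonrandom designs.* Condition on the whole sequence $U=(U_l)$. Imagine starting at stage $s$ with $A_s=B$ and always putting $A_{l+1}=A'$. In (7), use the numbers $R_l(Q(x_i))$ instead of $R_l(\bar Y_i)$, except at finitely many pairs $(l,i)$, where prescribed multiples of $\delta_l$ are used. Call the resulting sequence of trial points $w=(w_n)_{n\ge2^s}$ a *script from* $s$. The script without exceptions is the *principal* one.

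There are countably many scripts. Given $U$, each of them is nonrandom, and so are its audit stages and projections.

Let $w$ be a script from $s$ along which audit $(i,k)$ is due at a finite stage $l$. Let $F(w,i,k)$ be the event that $W_n^*=w_n$ for $2^s\le n<2^{l+1}$ and that $T_l(Q)$, computed from these trials, exceeds $sk$. The variables
$$\xi_n=(Y_n-Q(W_n^*))\,I\{W_t^*=w_t\text{ for }2^s\le t\le n\}$$
are martingale differences with second moments at most $L$. The script's projection $\Pi$ is nonrandom and has rank at most $D$. Hence $E(|\Pi\xi|^2\mid U)\le L\operatorname{tr}\Pi\le LD$, and
$$P(F(w,i,k)\mid U)\le LD/(sk)^2. \tag{15}$$
This bound is summable over $(s,i,k)$. Therefore, wp1, both of the following hold.

(A) Only finitely many events $F(w,i,k)$ with $w$ principal occur, counting all $s$ together.

(B) For each script $w$, only finitely many events $F(w,i,k)$ occur.

*Step 3: finitely many restarts.* By Step 1 and (A), every sufficiently large $s$ has three properties: $Q\in K_s$, all stages from $s$ on are exact, and no event $F$ of the principal script from $s$ occurs.

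A run that begins at such an $s$ follows the principal script. In this run $Q$ survives (8) and passes every audit, so the run never ends. This proves (a).

*Step 4: no false minimum survives.* Let the last run begin at stage $s$. It has finitely many inexact stages, so it follows a script. By (B), $Q$ passes all but finitely many of its audits, whether or not $Q$ belongs to $M_l$.

Suppose that $f\in M_l$ for all large $l$ and that $q(f)>q(Q)$. Since the $M_l$ decrease during a run, $f$ belongs to all of them from stage $s$ on and passes every audit of the run. Put $h=f-Q$. By (5) and (14), the nodes of a stage $j\ge s$ satisfy
$$D\sum_ih(x_i)^2\ge\max_{A_j}h^2\ge\Delta_{f,Q}(r_{2^{j+1}})^2.$$
Consequently
$$\Gamma_l(h)\ge D^{-2}\sum_{j=s}^l2^{j-1}\Delta_{f,Q}(r_{2^{j+1}})^2.$$
The right side tends to infinity by (4) and Cauchy's condensation test.

Take $i$ and $c$ from Lemma 4. For every $k$, audit $(i,k)$ is due at some finite stage $l$. When $k$ is large, both $f$ and $Q$ pass it. The vector $(h(W_n^*))_n$ is its own projection, so $\Gamma_l(h)^{1/2}\le T_l(f)+T_l(Q)\le2sk$. Thus
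$$2^k\le\mu_i(l)\le c\,(1+4s^2k^2)$$
for all large $k$, which is impossible. This proves (c).

*Step 5: the envelope.* If trial $n$ belongs to stage $l+1$, then $\rho_l\le r_n$ and $4\eta_l\le8Dn^{-1/2}(\log_2n)^2$. Lemma 3 gives (10).

For the last assertion, necessity is Theorem 1. The terms in (4) are nonincreasing, so a class that passes the test at $\{r_n\}$ also passes it at $\{r_{Jn}\}$. Apply (10) to this sequence, and use $r_{Jn}\le r_n/2$ and (11). ∎

### Proof of Theorem 3

Choose $c\in(b,1)$ and $\varepsilon>0$ with $3m\varepsilon<1-c$. Use the procedure without the audit. Let $V_l$ consist of the polynomials of degree less than $\lceil2^{\varepsilon l}\rceil$ in each variable, so that $D_l=O(2^{m\varepsilon l})$. Put
$$\eta_l=2^{-cl/2},\qquad N_l=\lceil2^{b(l+2)}\rceil,\qquad\rho_l=r_{N_l}.$$

Let $e_l$ be the distance from $Q$ to $V_l$ in $C(B)$. The Chebyshev coefficients of $Q$ are Fourier coefficients of a smooth periodic function, so $e_l$ decreases faster than every power of $2^{-l}$. Applying (5) to a best approximation of $Q$ gives, on $A_l$,
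$$|\hat Q_l-Q|\le(D_l+1)e_l+D_l\delta_l+\sum_i|\bar Y_i-Q(x_i)|.$$
The first two terms are $o(\eta_l)$. By (6), the last one exceeds $\eta_l/2$ with probability at most $8LD_l^32^{-(1-c)l}$, which is summable. So (b) of Lemma 3 holds wp1. Condition (a) follows, because a run that begins late enough has $Q$ among its models and never removes it.

If $f\in M_l$ for all large $l$, then (8), (14) and (b) give $\Delta_{f,Q}(r_{N_{l-1}})\le2\eta_l$ for all large $l$. For these $l$,
$$\sum_{N_{l-1}\le n<N_l}\Delta_{f,Q}(r_n)^2\le4N_l\eta_l^2=O(2^{(b-c)l}).$$
The series in (4) converges, and so $q(f)\le q(Q)$. This is (c).

For $n$ in stage $l+1$ and $l$ large, $\rho_l\le r_{\lceil n^b\rceil}$ and $4\eta_l\le n^{-b/2}$. Lemma 3 gives (12). The equality of the two suprema follows from Theorem 1 and from (12) with $b\uparrow1$.

Finally, let $\theta_{f,g}$ be the lower limit in (13). If $2a\theta_{f,g}>1$, then $\sum\Delta_{f,g}(n^{-a})^2$ converges by comparison. If $2a\theta_{f,g}<1$, then $n\Delta_{f,g}(n^{-a})^2$ is unbounded, and the series diverges because its terms are nonincreasing. This proves (13). ∎

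### Proof of Theorem 4

Let $f\ne g$ be analytic on the cube, and let $x$ minimize $f$. Let $k$ be the lowest degree of a nonzero homogeneous term in the Taylor expansion of $f-g$ at $x$. Choose $v\in B-x$ at which this term does not vanish. For small $t>0$,
$$f(x+tv)\le q(f)+c_1t,\qquad|(f-g)(x+tv)|\ge c_2t^k,$$
with $c_1,c_2>0$. Hence, for some $c_3>0$ and all small $r$,
$$\Delta_{f,g}(r)\ge c_3r^k. \tag{16}$$

(i) For polynomials, $k\le d$. On the circle, $S_f(r)$ contains an arc of length proportional to $\sqrt r$ around a minimizer, and the zeros of $f-g$ have order at most $2d$. In both cases $\Delta_{f,g}(r)\ge c_3r^d$ for small $r$. If $\sum r_n^{2d}=\infty$, the test is therefore passed at $\{r_n/2\}$. Now use (10) and (11).

Conversely, let $f$ be the first coordinate on the cube, or $f(w)=1-\cos w$ on the circle, and let $g=f-2f^d$. Then $q(g)\le-1<0=q(f)$, and $\Delta_{f,g}(r)=2r^d$ for $r\le1$. Theorem 1 shows that every envelope has $\sum r_n^{2d}=\infty$.

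(ii) The class is the union of the compact sets
$$K_j=\{f\in C^\infty(B):\|\partial^\alpha f\|\le j^{|\alpha|+1}\alpha!\ \text{ for all }\alpha\}.$$
By (16), it passes the test at $r_n'=r_{n^2}/2$. Theorem 3 with $b=1/2$ gives a robust envelope that is at most $r_n/2+n^{-1/4}$, and this is at most $r_n$ for large $n$. The negative statement follows from (i), since the class contains the polynomials of every degree. ∎

### Proof of Theorem 5

(i) Let $\mathcal C$ consist of the functions $f_x(w)=(w-x)^2$, $0\le x\le1$. They all have minimum $0$, so (4) is vacuous with $K_j=\mathcal C$.

Suppose that $r_n=o(n^{-1/2})$ is an envelope. By Lemma 2 and Baire's theorem, some $G_j$ contains $f_x$ for all $x$ in an interval. For large $n$, choose $x,y$ in this interval at distance $t=n^{-1/4}/2$. We have $(f_x-f_y)^2\le8t^2f_x+2t^4$. On the event $E=\{f_x(W_i^*)\le r_i\text{ for }j\le i\le n\}$, therefore,
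$$Z_n\le8t^2\Big(j+\sum_{i\le n}r_i\Big)+2nt^4=\tfrac18+o(1).$$
For large $n$, Lemma 1(a) gives $P_{f_y}(E)\ge0.81/e>0.1$. But on $E$ we have $|W_n^*-x|\le\sqrt{r_n}<t/2$, so $f_y(W_n^*)>r_n$. This contradicts $f_y\in G_j$.

(ii) Let $f(w)=e^{-1/w}$, with $f(0)=0$. Let $\psi$ be a nonnegative $C^\infty$ function with support in $(0,1)$ and maximum $1$. Write $\psi_I$ for its affine copy on an interval $I$.

Put $I_j=[1/(j+1),1/j]$. For $j\ge2$, divide $I_j$ into $\nu_j=\lceil e^{\sqrt j}\rceil$ equal intervals $I_{j,1},\dots,I_{j,\nu_j}$. For each sequence $z$ with $z_j\in\{1,\dots,\nu_j\}$, define
$$g_z=f-\psi_{I_1}+\sum_{j\ge2}e^{-2j}\psi_{I_{j,z_j}}.$$
The $p$-th derivative of the $j$-th summand is $O(e^{-2j}(j^2\nu_j)^p)$, which is summable in $j$. So $g_z$ is $C^\infty$ and depends continuously on $z$ in the product topology. The class consisting of $f$ and all the $g_z$ is thus compact.

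The $g_z$ share one negative minimum, attained in $I_1$, so only the pairs $(f,g_z)$ enter the test. If $j\ge2$ and $e^{-j}\le r<e^{1-j}$, then $I_j\subset S_f(r)$ and $\Delta_{f,g_z}(r)\ge e^{-2j}\ge e^{-2}r^2$. The test is therefore passed at $\{n^{-1/4}\}$.

Suppose that some procedure achieves the envelope $n^{-1/4}\log^kn$. Under $P_f$, wp1 a late trial $n$ can fall in $I_j$ only if $e^{-j-1}\le n^{-1/4}\log^kn$. Hence the total number $n_j$ of trials in $I_j$ is finite for each $j$, and $n_j=O(j^{4k}e^{4j})$.

Draw the $z_j$ uniformly and independently of each other and of the search. For $P_f$-almost every sample path, the mean over $z$ of $\sum_n(f-g_z)^2(W_n^*)$ is at most
$$n_1+\sum_{j\ge2}e^{-4j}n_j/\nu_j<\infty.$$
By Fubini's theorem, there is a fixed $z$ for which $\sum_n(f-g_z)^2(W_n^*)$ is finite $P_f$-almost surely. Lemma 1(b) shows that the procedure fails for $Q=g_z$. ∎

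## References

[1] L. P. Devroye, "On random search with a learning memory," *Proc. IEEE Conf. on Cybernetics and Society*, pp. 704–711, 1976.

[2] Y. L. Chia and P. W. Glynn, "Limit theorems for simulation-based optimization via random search," *ACM Trans. Model. Comput. Simul.*, vol. 23, no. 3, 2013.

[3] Z. Zhou and J. C. Spall, "Blind random search with noisy measurements: almost sure convergence and convergence rates," arXiv:2610.33302, 2026.

[4] C. P. Stephens and W. Baritompa, "Global optimization requires global information," *J. Optim. Theory Appl.*, vol. 96, pp. 575–588, 1998.

[5] C. Dann, T. Lattimore and E. Brunskill, "Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning," *NeurIPS*, 2017.

[6] J. Liu, Y. Li, R. Wang and L. F. Yang, "Uniform last-iterate guarantee for bandits and reinforcement learning," *NeurIPS*, 2024; arXiv:2402.12711.

[7] A. Slivkins, Y. Xu and S. Zuo, "Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure," arXiv:2503.04010, 2025.

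[8] C.-F. Wu, "Asymptotic theory of nonlinear least squares estimation," *Ann. Statist.*, vol. 9, pp. 501–513, 1981.

[9] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, vol. 35, pp. 715–743, 1997.

[10] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, pp. 106–117, 1994.

[11] T. L. Lai, H. Robbins and C. Z. Wei, "Strong consistency of least squares estimates in multiple regression," *Proc. Nat. Acad. Sci. USA*, vol. 75, pp. 3034–3036, 1978.

[12] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[13] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell, "Reproducibility in learning," *Proc. 54th ACM Symp. on Theory of Computing*, 2022.

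[14] H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni and G. Velegkas, "Replicable bandits," *ICLR*, 2023.

[15] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. System Sci.*, vol. 74, pp. 97–114, 2008.

[16] T. M. Cover, "On determining the irrationality of the mean of a random variable," *Ann. Statist.*, vol. 1, pp. 862–871, 1973.
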